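# Optimal Power Among All Multiple Testing Procedures Under a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many discoveries a multiple testing procedure can make when the effect sizes have Gaussian priors, but errors must be controlled for every fixed value of the effects. Dobriban, Fortney, Kim and Owen solved this problem within the class of weighted Bonferroni procedures. We remove that restriction for a large number $J$ of independent one-sided tests. Under a regularity condition, we find the exact limit of the ratio between the optimal power and the power of the Bayes rule, which controls errors only on average over the prior. For arbitrary prior means, we find the optimal power up to logarithmic factors. When the prior means are normally distributed, the optimal procedure beats optimally weighted Bonferroni by a power of $J$. The price of frequentist validity then has a phase transition, from a constant factor to a power of $J$. Our procedures control errors in finite samples, whether or not the prior is correct.

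## 1 Introduction

A genome-wide association study tests a very large number of variants, and earlier studies often say something about their effects. An investigator would like to use this information without having the error guarantee depend on it. Box (1980) recommended such a division of labor between Bayesian and frequentist reasoning. We ask what it costs.

Dobriban et al. (2015) gave the problem a precise form. The statistics are $T_i\sim\mathcal N(\mu_i,1)$, the null hypotheses are $\mu_i\ge0$, and the prior information is $\mu_i\sim\mathcal N(\eta_i,\sigma_i^2)$. One maximizes the prior expected number of discoveries, while keeping the expected number of false rejections at most $\alpha$ for every $\mu$. They found the best weighted Bonferroni procedure, and called its weights the Bayes weights.

Weighted Bonferroni is a small class. It budgets for the case in which every $\mu_i$ is zero, even when the data rule this out. At the other extreme, the Bayes rule trusts the prior and has no frequentist guarantee. The best valid procedure lies between the two, and we determine where.

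We give two main results. The first is an exact limit. The best valid procedure is as powerful as a Bayesian who is charged $K$ times for each false rejection, where $K$ is explicit and depends on the hypothesis. The second covers all prior means, including those for which $K$ is infinite, and is accurate up to logarithmic factors.

The gain can be larger than the gain from weighting itself. Suppose that $\sigma_i=1$ and that the $\eta_i$ are standard normal. Up to factors $J^{o(1)}$, Bonferroni makes $J^{2/3}$ discoveries, Bayes weights make $J^{1/\sqrt2}\approx J^{0.707}$, and the optimal valid procedure makes $J^{3/4}$. In the limit, the optimal procedure finds about 55% as many effects as the Bayes rule.

Section 2 reviews related work. Section 3 states the procedure and the main theorems. Section 4 applies them to a model for genome-wide association studies. All proofs are in the supplementary material (Section 5).

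## 2 Related Work

Optimal weighting goes back to Spjøtvoll (1972). Rubin et al. (2006) and Roeder and Wasserman (2009) treat known effects, while Westfall et al. (1998) and Dobriban et al. (2015) treat uncertain effects. Ignatiadis and Huber (2021) learn the weights from the data.

Less is known about larger classes. Lehmann et al. (2005) prove optimality results among monotone procedures. Rosenblum et al. (2014) optimize over all procedures for very few hypotheses. Rosset et al. (2022) characterize the optimum for exchangeable simple hypotheses through an infinite linear program, and Dubey and Huo (2026) compute it for up to 21 hypotheses. These works do not give the optimal power for large $J$ under a continuous prior.

Several methods exploit false or conservative nulls. Finner and Gontscharuk (2009) plug in an estimated number of nulls. Zhao et al. (2019) and Ellis et al. (2020) discard large p-values. Seo et al. (2026) estimate the null distribution by empirical Bayes. Related deconvolution methods estimate the number of zero means (Jin, 2008; Carpentier and Verzelen, 2019) and give confidence intervals for posterior quantities (Ignatiadis and Wager, 2022).

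Our proofs use several existing ideas. Checking a confidence bound before testing is in the spirit of Berger and Boos (1994), and our bound has the product form used in betting methods (Waudby-Smith and Ramdas, 2024). Moment-matching priors are a standard source of lower bounds (e.g. Cai and Low, 2011). Wu and Verdú (2010) and Ma et al. (2024) use Gauss quadrature to approximate Gaussian mixtures, and Karvonen et al. (2021) study rescaled Gauss–Hermite rules. Our polynomial majorant is the classical one of Markov, Stieltjes and Posse (Freud, 1971). Its band-limited analogue is due to Graham and Vaaler (1981).

## 3 Theoretical results

### 3.1 Background

We observe independent $T_i\sim\mathcal N(\mu_i,1)$ and test $H_i:\mu_i\ge0$, for $i=1,\dots,J$. A procedure is any rule, possibly randomized, that maps the data to a rejection set $\mathcal R$. Let $R=|\mathcal R|$, and let $V$ be the number of false rejections. The procedure is *valid* if $E_\mu V\le\alpha$ for all $\mu\in\mathbb R^J$.

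The priors $\mu_i\sim\mathcal N(\eta_i,\sigma_i^2)$ are independent and may change with $J$. Throughout, $\alpha>0$ is fixed and the $\sigma_i$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. The symbols $E$ and $\mathrm{pr}$ without subscripts refer to the joint law of $\mu$ and $T$. The *power* of a procedure is $ER$. We compare three optimal powers $\Pi_W\le\Pi_F\le\Pi_B$:

- $\Pi_W$ is the maximum over weighted Bonferroni procedures. It is attained by the Bayes weights.
- $\Pi_F$ is the supremum over all valid procedures.
- $\Pi_B$ is the maximum over procedures that only satisfy $EV\le\alpha$.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and define
$$\gamma_i=(1+\sigma_i^2)^{1/2},\qquad x_i=-\eta_i/\sigma_i,\qquad Z_i=(x_i-\sigma_iT_i)/\gamma_i .$$
The prior probability of $H_i$ is $\Phi(-x_i)$ and its posterior probability is $\Phi(-Z_i)$. Marginally, $Z_i\sim\mathcal N(\gamma_ix_i,\sigma_i^2)$. By the Neyman–Pearson lemma, $\Pi_B$ is attained by the *Bayes rule*. It rejects when $Z_i\ge z$, where $z$ is the smallest threshold with $EV\le\alpha$.

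Two more functions of $\sigma$ appear in our results:
$$\omega=\operatorname{arccosh}(1+\sigma^{-2}),\qquad t=\tanh\omega .$$

### 3.2 The data can certify liberal thresholds

Suppose we wish to reject $H_i$ when $T_i\le-s_i$. The expected number of false rejections would be
$$\bar V(\mu)=\sum_i\Phi(-s_i-\mu_i)\,I(\mu_i\ge0).$$
Bonferroni replaces this by its maximum over $\mu$. We use an upper confidence bound instead. Call a bounded function $h$ a *certificate* for the threshold $s$ if
$$E_\mu h(T)\ge\Phi(-s-\mu)\,I(\mu\ge0)\quad\text{for all }\mu\in\mathbb R .$$

> **Algorithm 1. Testing with certified thresholds**
>
> 1. Fix thresholds $s_i$ and certificates $h_i$. An untested hypothesis has $s_i=\infty$ and $h_i=0$.
> 2. Fix $\tau>0$ with $\tau\sup|h_i|\le1/2$ for all $i$, and an integer $D\ge1$ (default $D=1$).
> 3. Compute $\hat V=\tau^{-1}\big[D\log(J/\alpha)-\sum_i\log\{1-\tau h_i(T_i)\}\big]$.
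> 4. If $\hat V\le\alpha$, reject every $H_i$ with $T_i\le-s_i$. Otherwise reject nothing.

**Proposition 1 (Validity).** *Algorithm 1 is valid for every $J$. It remains valid for dependent $T_i\sim\mathcal N(\mu_i,1)$, provided the indices can be split into $D$ classes, each consisting of mutually independent statistics.*

For example, blocks of size at most $D$ may have arbitrary internal dependence if different blocks are independent. The certificates that attain the optimal power are constructed in the proofs.

### 3.3 The exact price of frequentist validity

Let $p_i=\mathrm{pr}(Z_i\ge z)$, so that $\Pi_B=\sum_ip_i$. Let $\xi_i=\gamma_ix_i/z$, the fraction of the Bayes threshold that the prior predicts for $Z_i$. The probability measure
$$\nu_J=\Pi_B^{-1}\sum_ip_i\,\delta_{(\xi_i,\sigma_i)}$$
records where the Bayes rule makes its discoveries. We call the priors *regular* if $\liminf z/(\log J)^{1/2}>0$ and $\nu_J$ converges weakly to a probability measure $\nu$ on $(-\infty,1)\times[\sigma_-,\sigma_+]$. Proposition 2 and Theorem 3 below give two natural examples.

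For $\xi<1$, define
$$d=\frac{1-\xi}{\sigma^2},\qquad \kappa=\frac d{1+d},\qquad \beta=\frac t\omega(1+\sigma^2d^2)-\frac{\xi^2}{\gamma^2}.$$
If $\beta>0$, let
$$K=\frac{\theta}{1-e^{-\theta}},\qquad\text{where }\theta=\frac{2\pi\gamma t}{\sqrt\beta}. \tag{1}$$
If $\beta\le0$, let $K=\infty$.

**Theorem 1 (Exact optimal power).** *For regular priors,*
$$\lim_{J\to\infty}\frac{\Pi_F}{\Pi_B}=\varrho:=\inf_{\lambda>0}\int\big\{\lambda\kappa+(1-\kappa)(\lambda K)^{-d}\big\}\,d\nu .$$
*If $\nu$ is a point mass, then $\varrho=K^{-\kappa}$. In general $\varrho>0$ if and only if $\nu(\beta>0)>0$. In that case Algorithm 1 attains the limit, for any choice $D=J^{o(1)}$.*

The constant has a simple origin. The data cannot distinguish a Gaussian prior from a certain discrete prior, which has an atom at zero and spacing of order $(\log J)^{-1/2}$. The probability of a false rejection decays exponentially in $\mu$ on exactly this scale. Where the Bayesian pays for the integral $\int_0^\infty e^{-v}dv=1$, the frequentist must pay for the Riemann sum $\theta\sum_{j\ge0}e^{-j\theta}=K$. The theorem shows that there is no other cost.

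**Proposition 2 (Bounded prior means).** *Suppose that $\sigma_i=\sigma$ and that the $\eta_i$ are uniformly bounded. Let $K=\theta/(1-e^{-\theta})$ with $\theta=2\pi\sigma(\omega\tanh\omega)^{1/2}$. Then*
$$\Pi_F/\Pi_B\to K^{-1/\gamma^2},\qquad \Pi_F/\Pi_W\asymp(\log J)^{1/(2\gamma^2)} .$$

Thus Bayes weights lose an unbounded factor even when the prior information is weak. For $\sigma=1$ we have $K\approx6.72$.

### 3.4 Optimal power for arbitrary prior means

We now drop the regularity condition. Define
$$L(s,x)=\min_{0\le b\le1/2}\frac{s^2+x^2\{1-\tanh(b\omega)/t\}}{2(1-b)} . \tag{2}$$
We have $s^2/2\le L\le(s^2+x^2)/2$, and the first inequality is strict when $x\ne0$. By concavity of $\tanh$, the second is an equality exactly when $\omega x^2\le t(s^2+x^2)$. At the Bayes threshold, this is the condition $\beta\ge0$.

Call a threshold *admissible* if $s\ge s^0:=\max(\sigma x,-x/\sigma)$. The power of the threshold $s$ for $H_i$ is $P_i(s)=\Phi\{(\sigma_ix_i-s)/\gamma_i\}$. Let $L_i(s)$ denote (2) for the $i$-th prior, and set
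$$\Psi=\max_{s_i\in[s_i^0,\infty]}\ \sum_iP_i(s_i)\quad\text{subject to}\quad\sum_ie^{-L_i(s_i)}\le1 . \tag{3}$$

**Theorem 2 (Optimal power in the general case).** *There is a constant $C=C(\alpha,\sigma_-,\sigma_+)$ such that, for all $J\ge3$ and all prior means,*
$$(\log J)^{-C}\le\frac{1+\Pi_F}{1+\Psi}\le(\log J)^C .$$

The optimization over all procedures therefore reduces to a separable problem, of the same form as the Bayes weights problem. Only the cost of a threshold changes. Up to logarithmic factors, Bonferroni pays $e^{-s^2/2}$, the Bayesian pays $e^{-(s^2+x^2)/2}$, and the best frequentist pays $e^{-L(s,x)}$.

### 3.5 The family-wise error rate

Expected power is a poor criterion if we only require $\mathrm{pr}_\mu(V>0)\le\alpha'$, since one could reject everything with probability $\alpha'$. We therefore count the discoveries that are made with high probability.

**Proposition 3 (Family-wise error).** *Let $\alpha'=1-e^{-\alpha}$, and consider sequences of procedures with $\mathrm{pr}_\mu(V>0)\le\alpha'$ for all $\mu$.*

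*(a) Suppose the priors are regular and $\varrho>0$. Some such sequence has $R/\Pi_F\to1$ in probability. None has $\mathrm{pr}\{R\ge(1+\varepsilon)\Pi_F\}\to1$ for a fixed $\varepsilon>0$.*

*(b) For arbitrary prior means, every such sequence has $\limsup\mathrm{pr}\{R>(1+\Psi)(\log J)^C\}\le\alpha'$, where $C=C(\sigma_-,\sigma_+)$.*

## 4 Application to Genome-Wide Association Studies

### 4.1 Prior information

In the default model of Dobriban et al. (2015), a prior study of size $N_0$ reports z-scores $T_{0i}$, and the current study has size $N$. Then $\sigma^2=N/N_0$ and $x_i=-T_{0i}$. For a highly polygenic trait, a simple assumption is that the $x_i$ are independent $\mathcal N(0,g^2)$ variables, with $g>0$. We regard the three optimal powers as functions of the realized $x_i$.

### 4.2 Bayes weights lose a power of $J$

Let $L_W=s^2/2$, $L_F=L$ and $L_B=(s^2+x^2)/2$. For each subscript define
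$$\zeta_\bullet=\min\frac{x^2/g^2+(s-\sigma x)^2/\gamma^2}{x^2/g^2+2L_\bullet(s,x)}, \tag{4}$$
where the minimum is over admissible pairs $(s,x)\neq0$. Let $\xi^*=\gamma^2g^2/(\gamma^2g^2+\sigma^2)$.

**Theorem 3 (Polynomial gain and phase transition).** *In this model $\Pi_\bullet=J^{1-\zeta_\bullet+o(1)}$ in probability, for $\bullet=W,F,B$. Here $\zeta_B=1/\{\gamma^2(1+g^2)\}$, and $\zeta_W$ is the smaller root of $\gamma^2\zeta^2-(1+\gamma^2+\sigma^2g^2)\zeta+1=0$. Moreover:*

*(a) $\zeta_F<\zeta_W$ for all $\sigma,g>0$.*

*(b) If $\beta(\xi^*,\sigma)>0$, then $\Pi_F/\Pi_B\to K(\xi^*,\sigma)^{-\zeta_B}$ in probability.*

*(c) If $\beta(\xi^*,\sigma)<0$, then $\zeta_F>\zeta_B$.*

*Case (b) holds for every $g$ if and only if $\omega\tanh(\omega/2)\le1$, that is, if and only if $\sigma^2\ge\sigma_c^2\approx0.691$.*

So if the current study is at least 70% as large as the prior one, frequentist validity costs only a constant factor. Below the critical ratio it costs a power of $J$, once the prior signals are strong enough. The example in the introduction is $\sigma=g=1$, where $\xi^*=2/3$, $K\approx10.8$ and $K^{-1/4}\approx0.55$.

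### 4.3 Practical remarks

**(1)** Weighted Bonferroni needs only valid p-values. Our guarantee uses the Gaussian likelihood and the dependence condition of Proposition 1.

**(2)** The power statements assume that the prior is correct. If it is not, the check in Algorithm 1 may fail. As a safeguard, one can run the algorithm at level $(1-\varepsilon)\alpha$ and add the rejections of the Bayes weights at level $\varepsilon\alpha$.

**(3)** The optimality results are asymptotic, and we do not quantify the gain at a given $J$. When $\varrho=0$, we determine $\Pi_F$ only up to logarithmic factors.

# Supplementary material

## 5 Proofs

Positive constants $c,C$ may depend on $\alpha$, on $\sigma_\pm$, and on any auxiliary parameters that are held fixed. We write $\mathrm{poly}(a)$ for a factor $C(2+a)^C$, and $\mathrm{polylog}$ for $\mathrm{poly}(\log J)$.

### 5.1 Proof of Proposition 1 - Validity

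If $\bar V(\mu)\le\alpha$, then $E_\mu V\le\alpha$ whatever the result of the check. Suppose $\bar V(\mu)>\alpha$. Hölder's inequality across the $D$ classes gives
$$E_\mu\prod_i(1-\tau h_i)^{1/D}\le\prod_i(1-\tau E_\mu h_i)^{1/D}\le e^{-\tau\alpha/D}.$$
The check passes exactly when the random product is at least $(J/\alpha)e^{-\tau\alpha/D}$. By Markov's inequality, this has probability at most $\alpha/J$. Since $V\le J$, we get $E_\mu V\le\alpha$. ∎

We will also use the following bound, which holds because $-\log(1-a)\le a+a^2$ for $|a|\le1/2$:
$$\hat V\le\sum_ih_i+\tau\sum_ih_i^2+\tau^{-1}D\log(J/\alpha). \tag{5}$$

### 5.2 Tools for a single hypothesis

Put $u=(\mu-\eta)/\sigma$ and $y=(T-\eta)/\gamma$. The null hypothesis is $u\ge x$, and $Z=\gamma x-\sigma y$. Under the Gaussian prior, $u$ and $y$ are standard normal with correlation $\rho=\sigma/\gamma$. The density of $u$ given $y$ is $n(u|y)=\gamma\varphi(\gamma u-\sigma y)$, and that of $y$ given $u$ is $n(y|u)$. With $r=\rho^2=1/\cosh\omega$, we have
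$$t^2=1-r^2,\qquad\gamma^2=\frac1{1-r}>\frac1t,\qquad\tanh(\omega/2)=\frac t{1+r}.$$

The probability of a false rejection at threshold $s$ is $\pi_s(u)=\Phi\{-s-\sigma(u-x)\}I(u\ge x)$. For $s,v\ge0$,
$$\varphi(x+v)\,\pi_s(x+v)\le\varphi(x)\Phi(-s)\exp\{-(x+\sigma s)v-\gamma^2v^2/2\}. \tag{6}$$

**Hermite functions.** Let $\mathcal W_k$ be the space of functions $P(u)e^{-u^2/(2t)}$, where $P$ is a polynomial of degree at most $k$. Let $\psi_j\in\mathcal W_j$ be the Hermite functions, orthonormal in $L^2(du)$. They satisfy $\sup|\psi_j|\le C$ and $\int|\psi_j|\le C(j+1)^{1/2}$. Mehler's formula states that, for $a>0$,
$$\sum_je^{-ja}\psi_j(u)\psi_j(u')=\{\pi t(1-e^{-2a})\}^{-1/2}\exp\Big\{-\frac{(u^2+u'^2)\cosh a-2uu'}{2t\sinh a}\Big\}. \tag{7}$$
See Szegő (1975) for these facts. At $a=\omega$, the right side is proportional to the bivariate normal density with correlation $r$. Hence, for a constant $c_\sigma$,
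$$\int n(u|y)\,n(u'|y)\,\varphi(y)\,dy=c_\sigma\sum_je^{-j\omega}\psi_j(u)\psi_j(u'). \tag{8}$$

For a measure or density $\ell$, put $\mathcal A\ell(y)=\int n(u|y)\,\ell(du)$. Lebesgue measure is mapped to the constant 1. If $\ell$ is finite, or differs from Lebesgue measure by a finite signed measure, termwise integration of (8) gives
$$\int(\mathcal A\ell-1)^2\varphi=c_\sigma\sum_je^{-j\omega}\Big(\int\psi_j\,d\ell-\int\psi_j\,du\Big)^2 . \tag{9}$$

For a prior $Q$ on $u$, let $\chi^2(Q)$ be the chi-squared divergence of the resulting law of $y$ from $\mathcal N(0,1)$. If $Q(du)\propto\varphi(u)\ell(du)$, then $y$ has density proportional to $\varphi\,\mathcal A\ell$. So if (9) equals $\delta^2\le1/4$, the normalizing constant is within $\delta$ of 1, and $\chi^2(Q)\le4\delta^2$.

**The Gauss rule.** Let $\mathrm{He}_j$ be the monic Hermite polynomials for the weight $\varphi$. Define
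$$S_m(u)=t^{-1/2}\varphi(u/\sqrt t)\sum_{j\le m}\frac{\mathrm{He}_j(u/\sqrt t)^2}{j!},\qquad \Gamma_m(u)=\sup_{w\ge0}\Big(\frac{u^2}{2t}\tanh w-2mw\Big).$$
Then $S_m\in\mathcal W_{2m}$ and $\int S_m=m+1$. Also $\Gamma_m\ge0$, with equality when $u^2\le4tm$.

**Lemma 1.** *For all $m$ and $u$, we have $S_m(u)\ge c(1+u^2)^{-1}e^{-\Gamma_m(u)}$.*

*Proof.* Let $a=|u|/\sqrt t$, and for $0<j\le a^2/4$ define $w(j)\ge0$ by $\cosh w(j)=a/(2\sqrt j)$. The recurrence $\mathrm{He}_{j+1}=a\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$ gives, by induction,
$$\mathrm{He}_j(a)/\mathrm{He}_{j-1}(a)\ge\{a+(a^2-4j)^{1/2}\}/2=\sqrt j\,e^{w(j)} .$$
Integration by parts gives $\int_0^kw(j)\,dj=kw(k)+(a^2/4)\{1-\tanh w(k)\}$. For $k=1$ this is at most $1+\log a$. Since $w$ is decreasing, for integers $1\le k\le a^2/4$ we obtain
$$e^{-a^2/2}\frac{\mathrm{He}_k(a)^2}{k!}\ge\frac{\exp\{2kw(k)-(a^2/2)\tanh w(k)\}}{e^2a^2}=\frac{e^{-\Gamma_k(u)}}{e^2a^2}.$$
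For $k=0$ the left side equals $e^{-\Gamma_0(u)}$. Take $k=\min(m,\lfloor a^2/4\rfloor)$. If $k=m$ we are done. Otherwise $a^2/2<2k+2$, so $\Gamma_k(u)\le2$, and we are done again. ∎

Let $u_0<\dots<u_m$ be the zeros of $\mathrm{He}_{m+1}(u/\sqrt t)$, and let $w_j=1/S_m(u_j)$. The Gauss rule states that $\int W=\sum_jw_jW(u_j)$ for all $W\in\mathcal W_{2m+1}$. The nodes satisfy $u_j^2\le4tm$, so Lemma 1 gives $w_j\le C(m+1)$.

We also use a classical consequence of the Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9). For fixed $\varepsilon>0$, as $m\to\infty$,
$$w_j\sim u_{j+1}-u_j\sim\frac{2\pi t}{(4tm-u_j^2)^{1/2}}\quad\text{uniformly over }u_j^2\le(4-\varepsilon)tm . \tag{10}$$

The next lemma hides an atom at the boundary of the null.

**Lemma 2.** *For any $x$, $L\ge0$ and $b\in[0,1/2]$, there is a prior $Q$ with*
$$\chi^2(Q)\le e^{-L},\qquad Q(\{x\})\ge\frac{\varphi(x)}{\mathrm{poly}(L)}\exp\Big\{\frac{x^2}{2t}\tanh(b\omega)-bL\Big\}.$$

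*Proof.* Let $k=\lceil L/\omega\rceil$ and $w=\max\{b\omega,\ \omega/(2k+2)\}$. For a small constant $c_0$, set
$$a=\frac{c_0}{(k+1)^2}\exp\Big(\frac{x^2}{2t}\tanh w-kw\Big),\qquad\ell(du)=a\,\delta_x(du)+\Big\{1-a\sum_{j\le k}\psi_j(x)\psi_j(u)\Big\}du .$$
Formula (7) on the diagonal gives
$$\sum_je^{-2w(j-k)}a^2\psi_j(x)^2\le Cc_0^2(k+1)^{-7/2}.$$
The terms with $j\le k$ show that $\ell$ is a positive measure. In (9), the terms with $j\le k$ vanish. Since $2w\le\omega$, the others sum to at most $Cc_0^2e^{-k\omega}$. Take $Q\propto\varphi\ell$, and note that $kw\le bL+\omega$. ∎

In the other direction, majorants in $\mathcal W_k$ yield certificates.

**Lemma 3.** *Let $W\in\mathcal W_k$ and $|a|\le C(k+1)^{-1/2}$. Suppose that $W(u-a)\ge\varphi(u)\pi_s(u)$ for all $u$. Put $B=e^{k\omega/2}\int W$. For any $L\ge2rx^2/(1+r)^2$, there is a certificate $h$ for $s$ with*
$$\sup|h|\le\mathrm{poly}(L)\,Be^{L/2},\qquad\Big|Eh-\int W\Big|\le CBe^{-L/2},\qquad Eh^2\le\mathrm{poly}(L)\,B^2 .$$

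*Proof.* We first construct an unbounded function, and then truncate it. Let
$$h_0=c_\sigma^{-1}\sum_{j\le k}e^{j\omega}\Big(\int W\psi_j\Big)\mathcal A\psi_j .$$
By (8), $\varphi(u)E\{h_0(y)\mid u\}=W(u)$.

By (8) again, the functions $\varphi^{1/2}\mathcal A\psi_j$ are orthogonal, with squared norms $c_\sigma e^{-j\omega}$. Each is a polynomial of degree $j$ times one fixed Gaussian, so they are multiples of rescaled Hermite functions. Hence $|\mathcal A\psi_j(y)|\le Ce^{-j\omega/2}e^{y^2/4}$. Also $|\mathcal A\psi_j|\le C$, and $|\int W\psi_j|\le C\int W$ because $W\ge0$. Therefore
$$|h_0(y)|\le CB\min(e^{y^2/4},\,e^{k\omega/2}).$$

Put $h_1(y)=(h_0\varphi)(y-a/\rho)/\varphi(y)$. Then $\varphi(u)E(h_1\mid u)=W(u-a)$. It follows that $E(h_1\mid u)\ge\pi_s(u)$ and $Eh_1=\int W$. Using the first bound on $h_0$ when $y^2\le8(k+1)\omega$, and the second otherwise, we get $|h_1(y)|\le C_1Be^{y^2/4}$.

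Now let $y_0=(2L+1)^{1/2}$. Define $h=h_1$ on $|y|\le y_0$, and $h=\bar h:=C_2y_0Be^{y_0^2/4}$ elsewhere. The three stated bounds follow by integration. It remains to show that $h$ is a certificate when $C_2$ is large.

The function $f_u(y)=C_1Be^{y^2/4}n(y|u)$ is proportional to a normal density with variance at most 2 and mode $y_u=2\rho u/(1+r)$. Its integral over a half-line whose interior avoids $y_u$ is at most $\sqrt\pi$ times its value at the endpoint. Let $G(u)=\mathrm{pr}(|y|>y_0\mid u)$, which increases with $|u|$. Mills' inequality gives $n(\pm y_0|u)\le Cy_0G(u)$. So for large $C_2$, the integral of $f_u$ over any such half-line with endpoint $\pm y_0$ is at most $\bar hG(u)/4$.

Let $u'=(1+r)y_0/(2\rho)$. The assumption on $L$ gives $u'\ge|x|$. If $|u|\le u'$, the mode lies in $[-y_0,y_0]$, so $E(h\mid u)\ge E(h_1\mid u)\ge\pi_s(u)$. If $|u|>u'$, the mode lies outside this interval, so $E(h\mid u)\ge3\bar hG(u)/4$. This suffices for $u<-u'$, where $\pi_s(u)=0$. For $u>u'$ we have
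$$\tfrac34\bar hG(u)\ge\tfrac12\bar hG(u')\ge\int f_{u'}\ge\pi_s(u')\ge\pi_s(u).\qquad∎$$

### 5.3 Changing the prior

All of our upper bounds on power use the following argument. For a prior $Q$ on $u$, define
$$e_Q(Z)=\int_{u\ge x}\frac{\gamma\varphi\{Z+\gamma(u-x)\}}{\varphi(u)}\,Q(du). \tag{11}$$
This is the density of $y$ on the null event under $Q$, divided by $\varphi(y)$. It is nonincreasing on $Z\ge0$. For the Gaussian prior it equals $\Phi(-Z)$.

Take independent priors $Q_i$. Write $e_i=e_{Q_i}(Z_i)$ and $U=\sum_{i\in\mathcal R}e_i$. For any $M>0$,
$$R\le MU+Y,\qquad Y=\sum_i(1-Me_i)_+ . \tag{12}$$
Since $Y$ is a sum of independent variables in $[0,1]$, its variance is at most $EY$.

Let $1+\Delta_i$ be the likelihood ratio of $T_i$ under $Q_i$, relative to the Gaussian prior. Put $\Lambda=\prod_j(1+\Delta_j)$ and $\Lambda_{-i}=\prod_{j\ne i}(1+\Delta_j)$. Averaging the validity constraint over $\prod_iQ_i$ gives
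$$E\sum_{i\in\mathcal R}e_i\Lambda_{-i}\le\alpha . \tag{13}$$
If $\sum_i\chi^2(Q_i)\to0$, then $\Lambda\to1$ in $L^2$ and $\max_i|\Delta_i|\to0$ in probability.

### 5.4 Proof of Theorem 1 - Exact optimal power

#### 5.4.1 The Bayes rule

We have $\alpha\le\Pi_B\Phi(-z)\le J\Phi(-z)$. Together with regularity, this gives $z^2\asymp\log J$ and $\Pi_B\ge J^c$.

The event $Z\ge z+v/z$ is the event $T\le-s_v$, where $x+\sigma s_v=\gamma(z+v/z)$. Put
$$A=(s_0^2+x^2)/2=z^2(1+\sigma^2d^2)/2 .$$
Uniformly for bounded $v$ and for $(\xi,\sigma)$ in compact subsets of $\{\xi<1\}$, Mills' ratio gives
$$\begin{aligned}\mathrm{pr}(Z\ge z+v/z)&\sim p\,e^{-dv},\\ \mathrm{pr}(\mu\ge0,\ Z\ge z+v/z)&\sim p\,\kappa\,e^{-(1+d)v}\Phi(-z)\sim\frac{\varphi(x)\Phi(-s_v)}{\gamma z}\asymp\frac{e^{-A}}{z^2}.\end{aligned} \tag{14}$$
In particular, $\sum e^{-A_i}\le Cz^2$, where the sum is over the hypotheses in such a compact set.

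Choose $C_0$ so that the hypotheses with $\xi_i<-C_0$ have $\sum\mathrm{pr}(Z_i\ge0)\le1/J$. They are negligible below, and $\nu$ is supported on $\xi\ge-C_0$. For all other hypotheses, $\mathrm{pr}(Z_i\ge z-v/z)\le C_vp_i$. Each hypothesis contributes at most $p_i\Phi(-z)$ to the Bayes error. Hence (14) gives
$$\alpha\sim\Phi(-z)\,\Pi_B\int\kappa\,d\nu . \tag{15}$$

#### 5.4.2 The constant for one hypothesis

Let $\beta_{\pm\varepsilon}$ be $\beta$ with $t/\omega$ replaced by $(1\pm\varepsilon)t/\omega$. Let $K_{\pm\varepsilon}$ be the corresponding value of (1).

**Lemma 4.** *Fix $0<\varepsilon<1$. The following hold as $z\to\infty$, uniformly for bounded $v$.*

*(a) Uniformly on compact subsets of $\{\xi<1,\ \beta_\varepsilon>0\}$, there is a prior $Q$, not depending on $v$, with*
$$\chi^2(Q)\le\mathrm{poly}(z)\,e^{-(1+\varepsilon)A},\qquad e_Q(z+v/z)\sim K_\varepsilon e^{-v}\Phi(-z).$$

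*(b) Uniformly on compact subsets of $\{\xi<1,\ \beta_{-\varepsilon}>0\}$, there is a certificate $h$ for $s_v$ with*
$$Eh\sim K_{-\varepsilon}\,\mathrm{pr}(\mu\ge0,\ T\le-s_v),\qquad\sup|h|\le\mathrm{poly}(z)\,e^{-\varepsilon A/2},\qquad Eh^2\le\mathrm{poly}(z)\,e^{-(1+\varepsilon)A}.$$

*Proof.* Use the Gauss rule with $m=\lfloor(1\pm\varepsilon)A/(2\omega)\rfloor$, taking the plus sign in (a) and the minus sign in (b). Then $4tm-x^2=z^2\beta_{\pm\varepsilon}+O(1)$, so (10) applies near $x$. Let $u_*$ be the node closest to $x$, and let $a=x-u_*=O(1/z)$.

Nodes within distance 1 of $u_*$ have weights and gaps asymptotic to $\delta=2\pi t/(z\beta_{\pm\varepsilon}^{1/2})$. All weights are $O(z^2)$. Hence, for $z'=z+v/z$ and bounded $q\ge0$,
$$\sum_{u_j\ge u_*}w_j\exp\{-\gamma z'(u_j-u_*)-q(u_j-u_*)^2\}\sim\frac\delta{1-e^{-\gamma z\delta}}=\frac{K_{\pm\varepsilon}}{\gamma z}. \tag{16}$$

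(a) Let $\ell_0=\sum_jw_j\delta_{u_j}$. In (9), the terms with $j\le2m+1$ vanish, and the others are at most $e^{-j\omega}\mathrm{poly}(j)$. Thus
$$\int(\mathcal A\ell_0-1)^2\varphi\le\mathrm{poly}(z)\,e^{-(1+\varepsilon)A}.$$
Let $\ell$ be $\ell_0$ translated by $a$, so that $\ell$ has an atom at $x$. The translation replaces $\varphi(y)$ by $\varphi(y+a/\rho)$ in the integral. On $|y|\le C'z$ this changes the integrand by a bounded factor. The rest of the integral is at most $e^{-2A}$ for large $C'$, because $\mathcal A\ell_0\le\mathrm{poly}(z)$. Take $Q\propto\varphi\ell$. The claim about $e_Q$ follows from (11) and (16), with $q=\gamma^2/2$.

(b) Let $b=\gamma z'-u_*/t$. This is positive for large $z$, because $\xi<1<\gamma^2t$. We need a polynomial $P$ of degree at most $2m$ such that
$$P(u)\ge e^{-b(u-u_*)}I(u\ge u_*)\quad\text{for all }u,\text{ with equality at every node.}$$
Let $P_1(u)=\prod_{u_j<u_*}(u-u_j)^2$. The function $f(u)=e^{-b(u-u_*)}/P_1(u)$ is completely monotone on $[u_*,\infty)$. Let $P_2$ interpolate $f$ once at $u_*$ and twice at each larger node. The interpolation remainder involves a derivative of odd order, so $P_2\ge f$ on $[u_*,\infty)$. For $u<u_*$, every term in the Newton form of $P_2$ is nonnegative. So $P=P_1P_2$ has the required properties.

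Set $W(u)=\varphi(x)\Phi(-s_v)P(u)\exp\{-(u^2-u_*^2)/(2t)\}$. Since $1/t<\gamma^2$, inequality (6) shows that $W(u-a)\ge\varphi(u)\pi_{s_v}(u)$. The Gauss rule and (16), with $q=1/(2t)$, give
$$\int W\sim K_{-\varepsilon}\,\varphi(x)\Phi(-s_v)/(\gamma z).$$
Apply Lemma 3 with $k=2m$ and $L=A\ge x^2/2$. Here $B\le Ce^{-(1+\varepsilon)A/2}$, and the claims follow from (14). ∎

#### 5.4.3 Upper bound

Fix $\lambda>0$ and a small $\varepsilon>0$. Split $[-C_0,1-\varepsilon]\times[\sigma_-,\sigma_+]$ into the compact set $\mathcal C_1$, where $\beta_{\varepsilon/2}\ge0$, and the remainder $\mathcal C_2$. Choose priors $Q_i'$ as follows.

- On $\mathcal C_1$, use Lemma 4(a).
- On $\mathcal C_2$ we have $\omega x^2/(2t)>(1+\varepsilon/2)A$. Use Lemma 2 with $L=(1+\varepsilon/4)A$ and a small fixed $b>0$. This gives $Q_i'(\{x_i\})\ge\varphi(x_i)e^{cz^2}$.
- Elsewhere, use the Gaussian prior.

Let $Q_i$ be the mixture that gives weight $1-1/z$ to $Q_i'$ and weight $1/z$ to the Gaussian prior. Since $A_i\ge z^2/2$,
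$$\sum_i\chi^2(Q_i)\le\mathrm{poly}(z)\,e^{-\varepsilon z^2/8}\to0 .$$

Use (12) with $M=\lambda/\Phi(-z)$. For large $J$, terms with $Z_i\le0$ vanish, because $e_i\ge1/(2z)$ there. On $Z_i\ge0$ we use (14) and the monotonicity of $e_i$. For hypotheses in $\mathcal C_1$, this gives
$$\frac{E(1-Me_i)_+}{p_i}=\int(1-\lambda K_\varepsilon e^{-v})_+\,d\,e^{-dv}\,\mathrm dv+o(1)=(1-\kappa)(\lambda K_\varepsilon)^{-d}+o(1).$$
The same ratio is $o(1)$ on $\mathcal C_2$. For $\xi_i>1-\varepsilon$ it is at most a constant $C_\lambda$ that does not depend on $\varepsilon$. By weak convergence,
$$\limsup\frac{EY}{\Pi_B}\le\int_{\mathcal C_1}(1-\kappa)(\lambda K_\varepsilon)^{-d}\,d\nu+C_\lambda\,\nu(\xi\ge1-\varepsilon). \tag{17}$$
As $\varepsilon\to0$, the right side tends to $\int(1-\kappa)(\lambda K)^{-d}d\nu$, by dominated convergence.

The event $\mathcal E=\{\min_i\Lambda_{-i}\ge1-\varepsilon\}$ has probability tending to one. By (12) and (13), every valid procedure satisfies
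$$E(R;\mathcal E)\le M\alpha/(1-\varepsilon)+EY .$$
By (15), $M\alpha\sim\lambda\Pi_B\int\kappa\,d\nu$.

On the complement of $\mathcal E$, use (12) with the Gaussian priors and with $M'=\varepsilon/\Phi(-z)$. The corresponding $Y'$ has $EY'^2=O(\Pi_B^2)$. Hence
$$E(R;\mathcal E^c)\le M'\alpha+\{EY'^2\,\mathrm{pr}(\mathcal E^c)\}^{1/2}\le\{\varepsilon+o(1)\}\Pi_B .$$
Add the two bounds, let $\varepsilon\to0$, and minimize over $\lambda$. This gives $\limsup\Pi_F/\Pi_B\le\varrho$.

#### 5.4.4 Lower bound

If $\nu(\beta>0)=0$, then $\varrho=0$ and there is nothing to prove. Otherwise the infimum defining $\varrho$ is attained at some $\lambda>0$. Differentiation gives
$$\int\kappa(\lambda K)^{-d}\,d\nu=\lambda\int\kappa\,d\nu,\qquad\varrho=\int(\lambda K)^{-d}\,d\nu>0 . \tag{18}$$
For a point mass this yields $\varrho=\lambda=K^{-\kappa}$.

Fix $\varepsilon>0$. Choose a compact $\nu$-continuity set $\mathcal C\subset\{\xi<1,\ \beta>0\}$ that misses at most $\varepsilon$ of the mass of this region. Choose $\varepsilon'>0$ so small that $\beta_{-\varepsilon'}>0$ and $K_{-\varepsilon'}\le e^{\varepsilon/2}K$ on $\mathcal C$.

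Test only the hypotheses in $\mathcal C$. Use the thresholds $s_v$ with $v=\log(\lambda K)+\varepsilon$, and the certificates of Lemma 4(b) with parameter $\varepsilon'$. By (14), (15) and (18),
$$\limsup\sum_iEh_i\le e^{-\varepsilon/2}\alpha .$$
For some $c>0$, we also have $\sup|h_i|\le J^{-c}$ and $\sum_iEh_i^2\le J^{-c}$. Take $\tau=J^{c/2}$. By (5), for any $D=J^{o(1)}$,
$$\hat V\le e^{-\varepsilon/2}\alpha+o_p(1).$$
So the check passes with probability tending to one. By (14) and Chebyshev's inequality,
$$R/\Pi_B\to\int_{\mathcal C}(\lambda K)^{-d}e^{-\varepsilon d}\,d\nu\quad\text{in probability.}$$
Letting $\varepsilon\to0$ slowly with $J$ gives valid procedures with $R/\Pi_B\to\varrho$ in probability. Fatou's lemma finishes the proof. ∎

### 5.5 Proof of Theorem 2 - The general case

We may assume that $J$ is large, since $\Pi_F$ and $\Psi$ both lie in $[0,J]$.

#### 5.5.1 The cost of a threshold

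**Lemma 5.** *Let $s$ be admissible, $L=L(s,x)$ and $A=(s^2+x^2)/2$.*

*(a) There is a prior $Q$ with $\chi^2(Q)\le e^{-L}$ and $Q(\{x\})\,\varphi(s)\ge e^{-L}/\mathrm{poly}(A)$.*

*(b) There is a certificate $h$ for $s$ with $\sup|h|\le\mathrm{poly}(A)$ and $Eh+Eh^2\le\mathrm{poly}(A)\,e^{-L}$.*

*Proof.* Let $X=x^2/(2t)$, and let $b$ attain the minimum in (2). The definition of $L$ says that
$$X\tanh w-Lw/\omega\le A-L\quad\text{on }[0,\omega/2],\text{ with equality at }w=b\omega . \tag{19}$$
Part (a) now follows from Lemma 2. We prove (b) in three steps.

*The degree.* If $b<1/2$, concavity extends (19) to all $w\ge0$. Then $m_0=L/(2\omega)$ has $\Gamma_{m_0}(x)=A-L$. If $b=1/2$, take $m_0=X/\{2\cosh^2(\omega/2)\}$. Then (19) gives $m_0\ge L/(2\omega)$ and $\Gamma_{m_0}(x)=A-L/2-m_0\omega$. In both cases, $m=\lceil m_0\rceil$ satisfies $m\le\mathrm{poly}(A)$ and
$$\Gamma_m(x)-A\le-L,\qquad\Gamma_m(x)-A+m\omega\le\omega-L/2 . \tag{20}$$

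*The majorant.* Let $W=C(1+x^2)e^{\Gamma_m(x)-A}S_m$. For $v\ge0$ we have
$$\Gamma_m(x+v)-\Gamma_m(x)\le(2x_+v+v^2)/(2t).$$
Admissibility gives $x+\sigma s\ge\gamma^2x_+\ge x_+/t$. Moreover,
$$1+(x+v)^2\le C(1+x^2)\exp\{(\gamma^2-1/t)v^2/2\}.$$
So Lemma 1 and (6) give $W\ge\varphi\,\pi_s$ when the constant in $W$ is large. By (20),
$$\int W\le\mathrm{poly}(A)\,e^{-L},\qquad e^{m\omega}\int W\le\mathrm{poly}(A)\,e^{-L/2}.$$
Lemma 3, with $a=0$, gives (b) once we show that $2L\ge4rx^2/(1+r)^2$.

*The condition of Lemma 3.* If $x<0$, admissibility gives $x^2/(s^2+x^2)\le r<t/\omega$. Hence $2L=s^2+x^2\ge x^2$, which suffices. If $x\ge0$, then $s\ge\sigma x$, and it suffices to show that
$$f(b)=\gamma^2-\frac{\tanh(b\omega)}t-\frac{4r(1-b)}{(1+r)^2}\ge0\quad\text{on }[0,1/2].$$
This holds because $f$ is convex and
$$f(1/2)=\frac{2r}{1-r^2}-\frac{2r}{(1+r)^2}>0,\qquad f'(1/2)=\frac{2r\{2\tanh(\omega/2)-\omega\}}{(1+r)t}<0 .\qquad∎$$

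#### 5.5.2 Lower bound

Let $(s_i)$ attain the maximum in (3). Test the hypotheses with $\sigma_ix_i\ge(2\log J)^{1/2}$ at the threshold $(2\log J)^{1/2}$. Together they cost at most one expected false rejection, and each has power at least $1/2\ge P_i(s_i)$. Among the others, discard those with $P_i(s_i)<1/J$. This loses at most one expected discovery.

The remaining hypotheses have $|x_i|,s_i\le C(\log J)^{1/2}$. Use the certificates of Lemma 5(b). The quantities $\max_i\sup|h_i|$, $\sum_iEh_i$ and $\sum_iEh_i^2$ are all at most $\mathrm{polylog}$. Run Algorithm 1 with $\tau=1/\mathrm{polylog}$, at a level $\alpha_1=\mathrm{polylog}$. By (5) and the inequalities of Chebyshev and Markov, we can choose $\alpha_1\ge\alpha$ so that the check fails with probability at most $1/16$.

By the Cauchy–Schwarz inequality, failure of the check loses at most $(\Psi+1)/4$ expected discoveries. The combined procedure therefore has power at least $(3\Psi-5)/4$, and it satisfies $E_\mu V\le\alpha_1+1$. Keep each rejection independently with probability $\alpha/(\alpha_1+1)$. The result is valid, so $1+\Pi_F\ge(1+\Psi)/\mathrm{polylog}$.

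#### 5.5.3 Upper bound

Put $\Psi'=\Psi+2$. Let $s_i$ be the smallest admissible threshold with
$$\Psi'e^{-L_i(s_i)}\le P_i(s_i). \tag{21}$$
It exists because $L_i(s)\ge s^2/2$ and $\gamma_i>1$. We claim that $\sum_iP_i(s_i)\le\Psi'$. Otherwise, some subset of the hypotheses has total power in $(\Psi'-1,\Psi']$. By (21) this subset is feasible in (3), a contradiction. It follows also that $\sum_ie^{-L_i(s_i)}\le1$.

Choose $C_0$ so that $x_i<-C_0(\log J)^{1/2}$ implies $\mathrm{pr}(Z_i\ge0)\le1/J$. Let $\mathcal I$ consist of the other indices for which $s_i>s_i^0$. For $i\in\mathcal I$, condition (21) fails at $s_i^0$ and is an equality at $s_i$. Since $L_i(s)\ge s^2/2$ and $\Psi'\le J+2$, these two facts give $|x_i|,s_i\le C(\log J)^{1/2}$.

Let $\varepsilon=(\log J)^{-2}$. For $i\in\mathcal I$, let $Q_i$ give weight $\varepsilon$ to the prior of Lemma 5(a) and weight $1-\varepsilon$ to the Gaussian prior. For other indices, let $Q_i$ be Gaussian. Then $\sum_i\chi^2(Q_i)\le\varepsilon^2$, and $e_i\ge1/4$ when $Z_i\le0$.

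Put $z_i=(x_i+\sigma_is_i)/\gamma_i$. For $i\in\mathcal I$ and $0\le Z_i\le z_i$, formula (11) gives
$$e_i\ge Q_i(\{x_i\})\frac{\gamma_i\varphi(z_i)}{\varphi(x_i)}=\frac{\gamma_iQ_i(\{x_i\})\,\varphi(s_i)}{\varphi\{(s_i-\sigma_ix_i)/\gamma_i\}}\ge\frac{e^{-L_i(s_i)}}{\mathrm{polylog}\cdot P_i(s_i)}=\frac1{\Psi'\,\mathrm{polylog}} .$$
So for a suitable $M=\Psi'\,\mathrm{polylog}$, the $i$-th term of $Y$ in (12) vanishes except in three cases:

- $Z_i>z_i$. The expected number of such indices is at most $\Psi'$.
- $x_i\ge0$ and $s_i=s_i^0$. Then $P_i(s_i)=1/2$, so there are at most $2\Psi'$ such indices.
- $x_i<-C_0(\log J)^{1/2}$ and $Z_i>0$. The expected number is at most one.

Here we used that $z_i=0$ when $x_i<0$ and $s_i=s_i^0$. Thus $EY\le3\Psi'+1$.

Finally we control the likelihood ratios. Taylor's theorem gives $(1+\varepsilon a)^{-1/\varepsilon}\le1-a+12a^2$ for $a\ge-1$ and $\varepsilon\le1/2$. Since $\Delta_j\ge-\varepsilon$ and $E\Delta_j=0$, it follows that $E\Lambda_{-i}^{-1/\varepsilon}\le e^{12}$. Hence
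$$\mathrm{pr}\big(\min_i\Lambda_{-i}<1/2\big)\le e^{12}J\,2^{-(\log J)^2}=o(1/J).$$
By (12) and (13), every valid procedure has
$$ER\le2M\alpha+3\Psi'+1+o(1)\le(1+\Psi)\,\mathrm{polylog}.\qquad∎$$

### 5.6 Proof of Proposition 2 - Bounded prior means

Clearly $z\to\infty$, so $\xi_i\to0$ uniformly. By (14), $\alpha=J\exp\{-\gamma^2z^2/(2\sigma^2)+O(z)\}$. The priors are therefore regular, with $\nu=\delta_{(0,\sigma)}$. At this point $d=\sigma^{-2}$, $\kappa=\gamma^{-2}$ and $\beta=t\gamma^2/(\omega\sigma^2)$. Theorem 1 gives the first claim.

For the second, we show that $\Pi_W\asymp z^{-\kappa}\Pi_B$. Let $z'=z+v/z$, where $e^{(1+d)v}=z$. Since the $x_i$ are bounded, the first two equivalences in (14) remain valid for $v=O(\log z)$, and so does the comparison with $\Phi(-s_v)$. Thus the rule $Z_i\ge z'$ has power asymptotic to $z^{-\kappa}\Pi_B$. Its Bonferroni cost $\sum_i\Phi(-s_{v,i})$ is of order $\alpha ze^{-(1+d)v}=\alpha$. Raising $z'$ by $C/z$ makes it a level-$\alpha$ weighted Bonferroni procedure, and loses only a constant factor of power.

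Conversely, the likelihood ratio of $\mu_i=0$ to the Gaussian prior is $\gamma\varphi(Z_i)/\varphi(x_i)$. This is at least $\varphi(z')$ on $0\le Z_i\le z'$. So a weighted Bonferroni procedure makes at most $\alpha/\varphi(z')\le Cz^{-\kappa}\Pi_B$ expected rejections in this range. It makes at most $2\alpha$ expected rejections with $Z_i<0$, because the posterior null probability exceeds $1/2$ there. ∎

### 5.7 Proof of Proposition 3 - Family-wise error

For the positive part of (a), use the procedure of Section 5.4.4 at the level $\alpha_1=e^{-\varepsilon/4}\alpha$. Its check still passes with probability tending to one. If $\bar V(\mu)>\alpha_1$, the check passes with probability at most $\alpha/J$. If $\bar V(\mu)\le\alpha_1$, independence gives
$$\mathrm{pr}_\mu(V=0)\ge\exp\big[-\alpha_1/\{1-\max_i\Phi(-s_i)\}\big].$$
In both cases the family-wise error is at most $\alpha'$ for large $J$. Let $\varepsilon\to0$ slowly, and reject nothing for small $J$.

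For the converses, take priors with $\sum_i\chi^2(Q_i)\to0$. Under these priors, the null events are independent given the data, with probabilities $e_i/(1+\Delta_i)$. Family-wise error control therefore gives
$$e^{-\alpha}\le E\Big\{\Lambda\exp\Big(-\frac U{1+\max_i|\Delta_i|}\Big)\Big\}=Ee^{-U}+o(1). \tag{22}$$

For (a), suppose that $\mathrm{pr}\{R\ge(1+\varepsilon_0)\Pi_F\}\to1$. Use the priors of Section 5.4.3, with $\lambda$ from (18) and $\varepsilon$ small. By (17) and Chebyshev's inequality, with probability tending to one,
$$Y/\Pi_B\le\varrho-\lambda\int\kappa\,d\nu+\varepsilon_0\varrho/2 .$$
Then (12) and (15) give $U\ge\alpha+c$ with probability tending to one. This contradicts (22).

For (b), use the priors of Section 5.5.3. By Markov's inequality, $Y\le M(\log J)/2$ with probability tending to one. On this event, $R>M\log J$ implies $U\ge(\log J)/2$. Hence (22) gives $\mathrm{pr}(R\le M\log J)\ge e^{-\alpha}-o(1)$. ∎

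### 5.8 Proof of Theorem 3 - Polynomial gain and phase transition

Measure $s$, $x$ and $z$ in units of $(2\log J)^{1/2}$. In probability, $\max_i|x_i|\le g+o(1)$. By binomial concentration, each fixed open interval that meets $(-g,g)$ contains $J^{1-\inf x^2/g^2+o(1)}$ of the $x_i$, where the infimum is over the interval. Passing to subsequences, we may treat the $x_i$ as fixed numbers with these properties.

*The Bayes rule.* Let $S=\gamma^2g^2+\sigma^2$. In terms of $z=(x+\sigma s)/\gamma$, the numerator of (4) is
$$x^2/g^2+(z-\gamma x)^2/\sigma^2 .$$
For $L_B$, the denominator exceeds the numerator by $z^2$. For fixed $z$, the numerator has minimum $z^2/S$, attained only at $\gamma x=\xi^*z$. Hence $\zeta_B=1/(1+S)=1/\{\gamma^2(1+g^2)\}$, and a single admissible ray attains it.

The same calculation shows that the rule $Z_i\ge z$ has $EV\le J^{1-z^2(1+1/S)+o(1)}$. Equality holds when the exponent is nonnegative, since the optimizing $x$ then lies in $(-g,g)$. So the Bayes threshold satisfies $z^2\to S/(1+S)$.

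The hypotheses near $x$ contribute to $\Pi_B$ with exponent $1-x^2/g^2-(z-\gamma x)_+^2/\sigma^2$. Its maximum is $1-\zeta_B$, attained only at $\gamma x=\xi^*z$. Thus $\Pi_B=J^{1-\zeta_B+o(1)}$, and the priors are regular with $\nu=\delta_{(\xi^*,\sigma)}$. At this point $d=1/S$ and $\kappa=\zeta_B$, so Theorem 1 gives (b).

*The other exponents.* By Theorem 2, $\Pi_F$ has the same exponent as (3). Likewise, $\Pi_W$ has the same exponent as (3) with $L_W$ in place of $L$. Indeed, making a threshold admissible loses at most half of its power if $x_i\ge0$. If $x_i<0$ it loses only rejections with $Z_i<0$, whose expected total is at most $2\alpha$. In both problems, thresholds with $P_i<1/J$ may be dropped. The remaining pairs $(s_i,x_i)$ are bounded in our units, so the factors from Mills' ratio are $J^{o(1)}$.

Partition this bounded set into finitely many small cells. Up to errors in the exponent that vanish with the mesh, a feasible solution can place $J^k$ hypotheses in the cell at $(s,x)$ exactly when
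$$k\le\min\{1-x^2/g^2,\ 2L_\bullet(s,x)\}.$$
They yield $J^{k-(s-\sigma x)^2/\gamma^2}$ discoveries. The optimal exponent is therefore
$$\max_{s,x}\big[\min\{1-x^2/g^2,\ 2L_\bullet(s,x)\}-(s-\sigma x)^2/\gamma^2\big].$$
It is positive, as $x=0$, $s=1$ shows. The function $L_\bullet$ is homogeneous of degree two. So along any ray on which the objective is somewhere positive, it is largest where the two terms of the minimum agree. The maximum is therefore $1-\zeta_\bullet$.

*Comparison.* The number $\zeta_W$ is the smaller eigenvalue of the numerator of (4), viewed as a quadratic form in $(x/g,s)$. This form has trace $1+(1+\sigma^2g^2)/\gamma^2$ and determinant $1/\gamma^2$, which gives the stated equation. The eigenvector satisfies $s=\sigma x/(1-\gamma^2\zeta_W)>\sigma x>0$, so it is admissible. At this vector $L>L_W$, which proves (a).

If $\beta(\xi^*,\sigma)<0$, then $L<L_B$ on the only ray that attains $\zeta_B$. Since $L\le L_B$ everywhere and the minimum in (4) is attained, $\zeta_F>\zeta_B$. This proves (c).

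Finally, $\beta$ is strictly decreasing in $\xi$ on $[0,1]$, and $\xi^*$ ranges over $(0,1)$ as $g$ varies. So (b) applies for all $g$ exactly when
$$\beta(1,\sigma)=t\{1/\omega-\tanh(\omega/2)\}\ge0 .\qquad∎$$
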